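\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\begin{document}

\title{The Optimal Information Broker in General Hotelling Markets\\ with Two Retail Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information broker elicits consumers' locations on a Hotelling line and privately recommends a high or a low price to each of two retailers. Chen and Yamashita (2025) showed that a threshold mechanism is optimal when consumers are uniformly distributed and all prefer the same retailer. They left other distributions and symmetric retailers open. We remove both restrictions. In every covered market with no atom at a point of indifference, some optimal mechanism sorts consumers by nested intervals into at most seven tiers, and seven cannot be lowered. If one retailer is dominant, or if both the retailers and the distribution are symmetric, three tiers suffice. In these two cases we give the optimal mechanism explicitly.
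\end{abstract}

\section{Introduction}

A platform that advises retailers on personalized prices needs to know what consumers like. When privacy rules deny it direct access to that information, it has to ask. Its design then faces two kinds of incentives. Consumers must be willing to answer truthfully, and retailers must be willing to charge the prices that the platform suggests.

Chen and Yamashita \cite{CY} model this problem with two retailers at the ends of a Hotelling line, each charging either a high or a low price. Their main theorem (Theorem 3.2 there) assumes that consumers are uniformly distributed and that, at equal prices, all of them prefer the first retailer. The optimal mechanism then has a threshold, beyond which consumers are sent to the less preferred retailer with probability one half. They pose two open questions: what is optimal for other distributions, and what is optimal for symmetric retailers? They suspect that the second is an intrinsically multi-parameter design problem.

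This paper treats arbitrary distributions and arbitrary qualities of the two products. We keep their binary prices and their assumption that every consumer is willing to buy at the high price, and we exclude atoms at points of indifference. Theorem \ref{thm:main} shows that some optimal mechanism is a \emph{ladder}. Nested intervals divide the line into tiers, and consumers in outer tiers pay more in return for a lower chance of facing unequal prices. At most seven tiers are needed, however irregular the distribution is, and there is a market that needs all seven. Proposition \ref{prop:value} gives a min--max formula for the broker's revenue.

Theorem \ref{thm:explicit} goes further in two cases: a dominant retailer with any distribution, and symmetric retailers with any symmetric distribution. There the retailers' incentives act only through an explicit cap on the mass of consumers sent to the less preferred retailer. Three tiers suffice, and two suffice when the distribution is regular. For the uniform distribution we recover the threshold structure of \cite{CY} and correct the value of the threshold.

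In these two cases, when every location on the line is possible, a policy conclusion of \cite{CY} also survives. Compared with a broker who dictates prices, independent retailers make every consumer weakly better off and weakly less likely to be mismatched, for a suitable selection of optimal mechanisms (Proposition \ref{prop:structure}).

\subsection{Related Works}

The closest work is \cite{CY}, from which we take the model. Beyond the uniform case, that paper treats three consumer types with a dominant retailer, and two consumer types with symmetric retailers and no obedience constraints. Elliott et al.\ \cite{EGKL}, Bounie et al.\ \cite{BDW} and Bonatti et al.\ \cite{BDHN} study the provision of information to competing firms by a designer who need not elicit it from consumers. Gu \cite{Gu} combines elicitation and obedience with two consumer types and one producer.

Without obedience, the problem is close to that of a monopolist who owns both ends of the line. Balestrieri et al.\ \cite{BIL} show that such a seller offers a half--half lottery when consumers are uniform, costs are linear and values are high. Loertscher and Muir \cite{LM24} allow general distributions and many buyers, and handle the endogenous worst-off type by a saddle point argument. Our min--max formula uses that idea. Our setting adds two features: the consumer chooses her retailer after seeing the prices, and the retailers can deviate.

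Several of our tools are familiar. Writing a one-good mechanism as a mixture of posted prices goes back to Myerson's characterization \cite{My}. Two prices suffice for one good under a quantity constraint \cite{Wi,BR,LM22}. Counting constraints to bound the support of a solution is standard in constrained persuasion \cite{LT,DS}. Nested menus are studied as upgrade pricing in \cite{BBHS}. Our contribution is to show that the broker's mechanisms can be put in nested form without violating obedience, to find the exact number of tiers, and to compute the caps.

\section{Preliminaries}

Sellers $S_1$ and $S_2$ sit at $0$ and $1$, have zero cost, and charge $L$ or $H$, where $0<L<H$. Write
\[
\Delta=H-L,\qquad \rho=\Delta/L .
\]
Consumer $x$ values the two products at $v_1(x)=V_1-tx$ and $v_2(x)=V_2-t(1-x)$, where $t>0$. Her location is private and has distribution $\Lambda$ on a closed set $X\subseteq[0,1]$. All consumer constraints are imposed on $X$. The main model of \cite{CY} has $X=[0,1]$, and its examples have finite $X$. Put
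\[
\theta=v_1-v_2,\qquad w=\tfrac12(V_1+V_2-t),\qquad v=\max\{v_1,v_2\}=w+\tfrac12|\theta| .
\]
We assume throughout:
\begin{itemize}
\item[(A1)] The market is covered: $v(x)\ge H$ for all $x\in X$.
\item[(A2)] $\Lambda$ has no atom at a location where $\theta\in\{-\Delta,0,\Delta\}$.
\end{itemize}
By (A2), it does not matter how consumers break ties between the sellers.

The broker commits to a measurable mechanism $(\pi,m_c,m_1,m_2)$. Seller $S_i$ pays $m_i\ge0$. A consumer who reports $x$ pays $m_c(x)\ge 0$, and a price pair is drawn from $\pi(\cdot|x)$. Each seller is told only its own price. The consumer then buys from the seller that gives her the higher payoff. Outside options are zero.

\textbf{Market Segmentation.} Let $X_1=\{x\in X:\theta(x)\ge0\}$ and $X_2=X\setminus X_1$ be the two \emph{sides}. When $i$ denotes one side, $j$ denotes the other. Consumers in $A_i=\{x\in X_i:|\theta(x)|\ge\Delta\}$ are \emph{captive}, and those in $B_i=X_i\setminus A_i$ are \emph{contested}. Let
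\[
A=A_1\cup A_2,\quad B=B_1\cup B_2,\quad a=\Lambda(A),\quad b=1-a,\quad r(x)=\min\{|\theta(x)|,\Delta\}.
\]
For a function $\phi$ and a set $Y$ we write $\phi[Y]=\int_Y\phi\,d\Lambda$.

\textbf{Consumer Payoff.} Denote the four recommendation probabilities by
\[
\sigma_1(x)=\pi(H,L|x),\quad \sigma_2(x)=\pi(L,H|x),\quad h(x)=\pi(H,H|x),\quad \ell(x)=\pi(L,L|x).
\]
Thus $\sigma_i$ is the probability that $S_i$ is undercut. In that event a consumer on side $i$ gets $\max\{v-H,\,v-|\theta|-L\}=v-L-r$. If she is contested, she is \emph{diverted} to her less preferred seller. Define the \emph{effective price} $T=m_c+L+\Delta h$. A consumer $x\in X_i$ who reports $x'$ has net payoff
\begin{equation}\label{eq:payoff}
v(x)-T(x')-r(x)\sigma_i(x').
\end{equation}
Let $u(x)$ be this payoff at $x'=x$. Incentive compatibility (IC) requires that $x'=x$ maximize \eqref{eq:payoff}. Individual rationality (IR) requires $u\ge0$ on $X$.

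\textbf{Sellers' Payoff.} Suppose $S_i$ is told $H$. It sells to a mass $h[X_i]+\sigma_i[A_i]$. Cutting the price loses $\Delta$ on each of these sales and gains $L$ on a further mass $h[B_j]+\sigma_i[B_i]$. Suppose instead it is told $L$. Raising the price gains $\Delta$ on a mass $\ell[A_i]+\sigma_j[X_i]$ and loses $L$ on a mass $\ell[B_i]+\sigma_j[B_j]$. The obedience constraints are therefore, for $i=1,2$,
\begin{align}
O_i^H&:=\rho\big(h[X_i]+\sigma_i[A_i]\big)-h[B_j]-\sigma_i[B_i]\ \ge 0,\label{eq:OH}\\
O_i^L&:=\ell[B_i]+\sigma_j[B_j]-\rho\big(\ell[A_i]+\sigma_j[X_i]\big)\ \ge 0.\label{eq:OL}
\end{align}

\textbf{Broker's Problem.} The broker sets $m_i$ equal to the expected sales revenue of $S_i$, which is the most that $S_i$ will pay. The broker thus collects all fees and all retail payments:
\begin{equation}\label{eq:rev}
\Rev=T[X]+\Delta\big(\sigma_1[A_1]+\sigma_2[A_2]\big).
\end{equation}
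A mechanism is \emph{feasible} if it satisfies IC, IR, \eqref{eq:OH}, \eqref{eq:OL} and $m_c\ge0$. Let $\Pi^*$ be the supremum of $\Rev$ over feasible mechanisms. This is program (5) of \cite{CY}.

\section{Privacy Protection in General Markets}

\subsection{Arbitrary Distributions and Qualities}

Let $s=1-\sigma_1-\sigma_2$ be the probability of equal prices. By \eqref{eq:payoff}, consumers care only about $(T,\sigma_1,\sigma_2)$. The division of $s$ between $(H,H)$ and $(L,L)$ matters only for obedience. We will use divisions of the form
\begin{equation}\label{eq:split}
h=s\ \text{ on }A,\qquad h=\eta_i s\ \text{ on }B_i,\qquad \ell=s-h,
\end{equation}
where $\eta=(\eta_1,\eta_2)\in[0,1]^2$ is constant.

A mechanism is a \emph{ladder with at most $N$ tiers} if it satisfies \eqref{eq:split} and there are intervals $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_N=[0,1]$ with two properties. First, $(T,\sigma_1,\sigma_2)$ is constant on each tier $X\cap(I_n\setminus I_{n-1})$. Second, as $n$ increases, $T$ weakly rises while $\sigma_1$ and $\sigma_2$ both weakly fall. The mechanism in Theorem 3.2 of \cite{CY} is a ladder with two tiers.

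\begin{theorem}\label{thm:main}
(i) For all $V_1,V_2,t,L,H,X$ and $\Lambda$ satisfying (A1) and (A2), the broker's problem has an optimal solution that is a ladder with at most seven tiers.

(ii) There is such a market, with $V_1=V_2$, in which every optimal mechanism uses seven distinct effective prices, each for a positive mass of consumers.
\end{theorem}

Ladders are built from simple pieces. An \emph{upgrade} is a tuple $e=(k_1,k_2,\tau,E)$ with $k_1,k_2\ge0$, $k_1+k_2=1$, $\tau\in[0,\Delta]$ and $E\subseteq X$, such that
\begin{equation}\label{eq:upgrade}
\tau\le k_ir(x)\ \text{ on }X_i\cap E,\qquad \tau\ge k_ir(x)\ \text{ on }X_i\setminus E .
\end{equation}
We also require that, if $x\in E$, then $E$ contains every $x'$ on the same side with $r(x')\ge r(x)$. The members of $E$ are the \emph{buyers} of the upgrade.

Given $\eta$, let $M(e,\eta)$ be the mechanism with $(T,\sigma_1,\sigma_2)=(\tau,0,0)$ on $E$, with $(T,\sigma_1,\sigma_2)=(0,k_1,k_2)$ off $E$, and with the division \eqref{eq:split}. It sells a guarantee of equal prices for $\tau$. By \eqref{eq:upgrade} it is IC, and its payoff on side $i$ is
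\[
u_e(x)=v(x)-\min\{\tau,k_ir(x)\}.
\]
It need not be obedient on its own.

For multipliers $\lambda,\mu\in\mathbb R_+^2$ and a probability measure $\omega$ on $X$, define
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(e)={}&\tau\Lambda(E)+\int u_e\,d\omega+\sum_{i=1,2}\Big\{\max\{\rho\lambda_i-\lambda_j,\,\mu_i\}\Lambda(B_i\cap E)+\rho\lambda_i\Lambda(A_i\cap E)\\
&+\big((\mu_j-\lambda_i)k_i-\rho\mu_ik_j\big)\Lambda(B_i\setminus E)+\big((\Delta+\rho\lambda_i)k_i-\rho\mu_ik_j\big)\Lambda(A_i\setminus E)\Big\}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:value}
Under (A1) and (A2), $\Pi^*=\inf_{\lambda,\mu,\omega}\sup_e\Phi(e)$. If $X$ is an interval, $\omega$ can be restricted to point masses.
\end{proposition}

For $X=[0,1]$, the outer problem has five scalar variables. The inner problem is a choice of the two scalars $(k_1,\tau)$, together with the treatment of indifferent consumers.

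\subsubsection{Idea of the proof}

A consumer on side $i$ does not care about $\sigma_j$. Its role in her offer is to keep consumers on side $j$ from imitating her, and lowering it never hurts obedience. We may therefore lower it until it reaches the best terms that side $j$ can already get at the same effective price. After this change all offers lie on one curve, along which $\sigma_1$ and $\sigma_2$ are convex decreasing functions of $T$. This is why the problem stays one-dimensional when both sides are populated.

Each small step along the curve is an upgrade, so the mechanism is a mixture of nested upgrades. The mixing weights face six linear constraints. One makes them sum to one, four preserve obedience, and one keeps the worst-off consumer in place. Six upgrades then suffice, and they create at most seven tiers. Section \ref{sec:proof} gives the proof, and the appendix constructs a market that needs all six.

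\subsection{Dominant and Symmetric Retailers}

We now assume $b>0$ and consider two cases.\footnote{If $b=0$, recommending $(H,H)$ to everyone with $T=\min_X v$ is optimal. Indeed, for $x\in A_i$ and any $x_0\in X$, IC and IR give $T(x)+\Delta\sigma_i(x)\le T(x_0)+\Delta\sigma_i(x_0)$, and when $X=A_i$ this is at most $v(x_0)$. We use this remark only for $X=A_i$; all other markets with $b=0$ are covered by Theorem \ref{thm:main}.}
\begin{itemize}
\item[(D)] \emph{Dominant retailer:} $V_1-V_2\ge t$, so that $X=X_1$. The distribution is arbitrary.
\item[(S)] \emph{Symmetric market:} $V_1=V_2$, and $X$ and $\Lambda$ are invariant under $x\mapsto1-x$.
\end{itemize}
Let $z=\sigma_1[B_1]+\sigma_2[B_2]$ be the diverted mass. Obedience will cap $z$ at
\begin{equation}\label{eq:K}
K=\begin{cases}
\rho a&\text{in case (D), and in case (S) with }H\le2L,\\[3pt]
\min\Big\{\dfrac{b}{1+\rho},\ \dfrac{\rho-b}{\rho^2}\Big\}&\text{in case (S) with }H>2L.
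\end{cases}
\end{equation}
Let $G(c)=\Lambda\{x:r(x)\ge c\}$. Over probability measures $\nu$ on $[0,\Delta]$, consider
\begin{equation}\label{eq:P}
W=\max_\nu\int cG(c)\,d\nu(c)\qquad\text{subject to}\qquad\int G(c)\,d\nu(c)\ge1-2K .
\end{equation}
For a feasible $\nu$, define the mechanism $M_\nu$ by
\[
T(x)=w+\frac12\int_{[0,r(x)]}c\,d\nu(c),\qquad \sigma_1(x)=\frac{1-\nu([0,r(x)])}{2},\qquad
\sigma_2=\begin{cases}0&\text{in case (D)},\\ \sigma_1&\text{in case (S)}.\end{cases}
\]
Its diverted mass is $z=\frac12(1-\int G\,d\nu)\le K$. It uses \eqref{eq:split} with $\eta_1=\eta_2=0$, except in case (S) with $H>2L$, where $\eta_1=\eta_2=\frac{b-(1+\rho)z}{b-2z}$.

Let $\bar r=\sup_Br$. Call the market \emph{gapped} if it is in case (D), $\bar r<a\Delta$ and $2K>b$. This cannot happen when $X$ is an interval, because then $a>0$ implies $\bar r=\Delta$.

Finally, for $g\in[a,1]$ let $c(g)=\max\{c\in[0,\Delta]:G(c)\ge g\}$ and $R(g)=g\,c(g)$. Call $\Lambda$ \emph{regular} if it is atomless and $R$ is concave.

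\begin{theorem}\label{thm:explicit}
Assume (A1), (A2), $b>0$, and either (D) or (S).
\begin{itemize}
\item[(i)] If the market is not gapped, then $\Pi^*=w+W/2$, and $M_\nu$ is optimal for every solution $\nu$ of \eqref{eq:P}. Some solution has at most two support points, and so gives a ladder with at most three tiers.
\item[(ii)] If, in addition, $\Lambda$ is regular, then the point mass at $c(\max\{g^m,1-2K\})$ solves \eqref{eq:P}, where $g^m$ maximizes $R$ on $[a,1]$.
\item[(iii)] If the market is gapped, let $\gamma=\frac12\min_A(\theta-\Delta)$ and
\[
\varepsilon^*=\min\Big\{\frac12,\ \frac Kb-\frac12,\ \frac{\gamma}{\Delta-\bar r}\Big\}.
\]
It is optimal to give captive consumers $(H,H)$, and to give contested consumers $(H,L)$ with probability $\frac12+\varepsilon^*$ and $(L,L)$ otherwise. The revenue is $\Pi^*=w+\frac12a\Delta+\varepsilon^*(a\Delta-\bar r)$.
\end{itemize}
\end{theorem}

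In part (i), the tiers are diverted with probability $\frac12$, an intermediate probability, and $0$. In the two uniform markets below, $R(g)$ is proportional to $g(1-g)$, so part (ii) applies with $g^m=\max\{\frac12,a\}$.

\begin{corollary}\label{cor:uniform}
Let $\Lambda$ be uniform on $X=[0,1]$, and assume (A1).
\begin{itemize}
\item[(i)] Let $V_1-V_2=t$ and $\ul x=1-\frac{\Delta}{2t}>0$. It is optimal to divert the consumers $x>x^*$ with probability $\frac12$, and no others, where $x^*=\max\{\frac12,\ \ul x,\ 1-2\rho\ul x\}$.
\item[(ii)] Let $V_1=V_2$, so that $b=\min\{1,\Delta/t\}$. It is optimal to give $(H,L)$ and $(L,H)$ with equal probability to the central interval of length $\min\{\frac12,b,2K\}$, and equal prices to everyone else.
\end{itemize}
\end{corollary}

Part (i) has the form stated in \cite{CY}, but the threshold computed in Section 5.2 there has $1-\rho\ul x$ in place of $1-2\rho\ul x$. That computation counts every consumer beyond $x^*$ as receiving $(H,L)$, whereas only half of them do. For example, with $t=1$, $L=4$ and $H=5$, the threshold $\frac34$ earns $w+\frac3{16}$, while the threshold $\frac78$ earns $w+\frac7{64}$. Also, every consumer $x<x^*$ earns the positive rent $t(x^*-x)$, including those above $\ul x$.

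\subsection{Effect of Market Structure}

As in \cite{CY}, a broker who dictates retail prices solves the same problem without \eqref{eq:OH} and \eqref{eq:OL}.

\begin{proposition}\label{prop:structure}
Under the assumptions of Theorem \ref{thm:explicit}, let $X=[0,1]$. There are optimal mechanisms with and without the obedience constraints such that, with the constraints, every consumer has a weakly higher payoff and is diverted with weakly lower probability.
\end{proposition}

In a symmetric market the strength of this effect depends on the price ratio. Suppose there are no captive consumers. If $H\le2L$, then $K=0$, and privacy protection causes no mismatch at all. If $H>2L$, then $K=(\rho-1)/\rho^2>0$. The broker can now make the high price worth obeying by sometimes recommending $(H,H)$ for contested consumers.

\section{Discussions}

\paragraph{Gaps in the Type Space.}
Chen and Yamashita observe that a discrete market may call for diversion with probability above one half. With a dominant retailer, Theorem \ref{thm:explicit} shows that this is needed only in gapped markets. When the nearest captive type lies strictly inside the captive region, she keeps a rent even under the half--half lottery, and further diversion extracts it.

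\begin{example}
Example 4.1 of \cite{CY} has $t=1$, $L=9$, $H=10$, and types $\frac38,\frac23,\frac56$ with masses $0.9,0.05,0.05$. Then $\bar r=\frac23<a\Delta$, $K=b=0.1$ and $\gamma=\frac18$. The market is gapped with $\varepsilon^*=\frac38$, so both contested types receive $(L,L)$ with probability $\frac18$. This agrees with the formula in Proposition A.1 of \cite{CY}, although their example reports $0.234$.
\end{example}

\paragraph{Remaining Questions.}
Outside cases (D) and (S), we determine the form of an optimal mechanism and its value, but we give no closed form for the tier boundaries. We also do not treat more than two retail prices. With more prices a consumer's payoff depends on several undercutting probabilities, and the argument of Lemma \ref{lem:sort} no longer applies.

\section{Proofs of the Main Results}\label{sec:proof}

Section \ref{sec:structure} reduces mechanisms to mixtures of nested upgrades. Section \ref{sec:count} proves Theorem \ref{thm:main}(i) and Proposition \ref{prop:value}. Section \ref{sec:threshold} proves Theorem \ref{thm:explicit} and Proposition \ref{prop:structure}.

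To mix mechanisms means to average $\pi$ and $m_c$. Mixing preserves IC, and $T$, $u$, $\Rev$, $O_i^H$ and $O_i^L$ are linear under it. We use two standard facts. The mean of a bounded random vector in $\mathbb R^d$ lies in the convex hull of its range. A feasible and bounded linear program with nonnegative variables and $d$ equality constraints has a solution with at most $d$ positive entries.

\subsection{Structural Characterizations}\label{sec:structure}

Call a mechanism \emph{admissible} if it is IC and obedient, with no requirement of IR or $m_c\ge0$. Under IC, $u$ is a maximum of $t$-Lipschitz functions, so it attains its minimum on $X$. Define
\[
J=\Rev+\min_Xu .
\]
Adding a constant to all consumer fees does not change $J$.

\begin{lemma}\label{lem:basic}
(i) $\Pi^*$ is the supremum of $J$ over admissible mechanisms. Adding $\min_Xu$ to all consumer fees turns an admissible mechanism into a feasible one with revenue $J$.

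(ii) Under IC, $T$ is bounded, and $T(x)\le T(x')$ whenever $x,x'\in X_i$ and $r(x)<r(x')$.
\end{lemma}

\begin{proof}
(i) A feasible mechanism has $\Rev\le J$. After the stated shift, IR holds and some consumer $x_0$ has payoff zero. By (A1), she gets a nonnegative payoff before fees from any report $x$. Her IC constraint then gives $m_c(x)\ge0$.

(ii) By \eqref{eq:payoff}, any two values of $T$ differ by at most $\Delta$. The IC constraints between $x$ and $x'$ give
\[
r(x)\big(\sigma_i(x)-\sigma_i(x')\big)\le T(x')-T(x)\le r(x')\big(\sigma_i(x)-\sigma_i(x')\big).
\]
Hence $\sigma_i(x)\ge\sigma_i(x')$, and so $T(x')\ge T(x)$.
\end{proof}

\begin{lemma}\label{lem:sort}
Every admissible mechanism can be replaced by an admissible mechanism with the same $u$, the same $\Rev$ and the same $T$ on $B$, which has the following properties. Here $\ul T=\inf T$ and $\ol T=\sup T$.
\begin{itemize}
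\item[(a)] The division \eqref{eq:split} holds, and $T$ is constant on each $A_i$.
\item[(b)] There are continuous, convex, nonincreasing functions $f_1,f_2:[\ul T,\ol T]\to[0,1]$ with $f_1+f_2\le1$ such that $\sigma_1=f_1\circ T$ and $\sigma_2=f_2\circ T$ on $X$.
\item[(c)] For $x\in X_i$, the function $p\mapsto p+r(x)f_i(p)$ is minimized at $T(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
First replace the offers on $A_i$ by their $\Lambda$-average over $A_i$, or by any one of them if $\Lambda(A_i)=0$. All members of $A_i$ rank offers in the same way, so their payoffs are unchanged. Nobody gains a profitable deviation, and no integral changes.

Let $C\subset\mathbb R^3$ be the closed convex hull of the resulting triples $(T(x),\sigma_1(x),\sigma_2(x))$. It is compact. Define
\[
f_i(p)=\min\{\sigma_i':(T',\sigma_1',\sigma_2')\in C,\ T'\le p\}.
\]
This function is convex, nonincreasing and lower semicontinuous on $[\ul T,\ol T]$, and hence continuous. Since $C$ contains a point with $T'=\ul T$, we have $f_1+f_2\le1$. Also $f_i(T(x))\le\sigma_i(x)$ for every $x$ and both $i$.

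Let $x\in X_i$. By IC and linearity, $T'+r(x)\sigma_i'\ge T(x)+r(x)\sigma_i(x)$ throughout $C$. Hence, for every $p$,
\[
p+r(x)f_i(p)\ \ge\ T(x)+r(x)\sigma_i(x)\ \ge\ T(x)+r(x)f_i(T(x)).
\]
This gives (c). Taking $p=T(x)$ shows that $\sigma_i(x)=f_i(T(x))$ if $r(x)>0$.

Now lower $\sigma_1$ and $\sigma_2$ to $f_1\circ T$ and $f_2\circ T$. On $B$, move the freed probability to $(L,L)$. On $A$, move the freed probability and all of $\ell$ to $(H,H)$. Adjust fees to keep $T$ fixed. By (c), IC holds and $u$ is unchanged.

On $X_i$, the probability $\sigma_i$ changes only where $r=0$, which is a null set by (A2). So $\Rev$, $\sigma_i[A_i]$, $\sigma_i[B_i]$ and $h[B_i]$ are unchanged. The terms $h[A_i]$ and $\ell[B_i]$ weakly rise, while $\ell[A_i]$ and $\sigma_j[X_i]$ weakly fall. Thus \eqref{eq:OH} and \eqref{eq:OL} still hold.

Finally, replace $h$ on $B_i$ by $\eta_is$, where $\eta_i=h[B_i]/s[B_i]$ and $0/0=0$. Put $\ell=s-h$ and again keep $T$ fixed. This changes no payoff and none of the integrals in \eqref{eq:OH}--\eqref{eq:rev}.
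\end{proof}

Call an admissible mechanism \emph{sorted} if it satisfies (a)--(c).

\begin{lemma}\label{lem:decompose}
Take a sorted mechanism and shift fees so that $\ul T=0$. Then it equals $\int_0^1M(e_y,\eta)\,dy$ for a measurable family of upgrades $e_y$, defined for almost every $y$, whose buyer sets are $E_y=\{x\in X:s(x)>y\}$.
\end{lemma}

\begin{proof}
The function $1-f_1-f_2$ is continuous, concave and nondecreasing. It is in fact strictly increasing. Otherwise it would be constant on $[p,\ol T]$ for some $p<\ol T$, and so would both $f_i$. By (c), no consumer would then have $T(x)>p$, contradicting the definition of $\ol T$.

Let $[\ul s,\ol s]$ be its range and $\hat T$ its inverse, and put $\hat\sigma_i=f_i\circ\hat T$. Then $\ul s=\inf s$, $\ol s=\sup s$, $T=\hat T\circ s$ and $\sigma_i=\hat\sigma_i\circ s$. The function $\hat T$ is continuous, convex and increasing, and hence absolutely continuous. The functions $\hat\sigma_1(y)$ and $\hat\sigma_2(y)$ are nonincreasing and sum to $1-y$, so they are $1$-Lipschitz. For almost every $y$, set
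\[
(k_1,k_2,\tau)(y)=
\begin{cases}
\big(\frac12,\ \frac12,\ 0\big),&y<\ul s,\\[2pt]
\big(-\hat\sigma_1'(y),\ -\hat\sigma_2'(y),\ \hat T'(y)\big),&\ul s<y<\ol s,\\[2pt]
\Big(\frac{\hat\sigma_1(\ol s)}{1-\ol s},\ \frac{\hat\sigma_2(\ol s)}{1-\ol s},\ \Delta\Big),&y>\ol s .
\end{cases}
\]

We check that these data and $E_y$ form an upgrade. In the first range $E_y=X$ and in the third $E_y=\emptyset$, so \eqref{eq:upgrade} is immediate. For the middle range, let $x\in X_i$. The convex function in (c) is nonincreasing up to $T(x)$ and nondecreasing afterwards. So $\hat T+r(x)\hat\sigma_i$ is nonincreasing up to $s(x)$ and nondecreasing afterwards. Its derivative is $\tau(y)-k_i(y)r(x)$, which gives \eqref{eq:upgrade}. Since $E_y\ne\emptyset$ in this range, $\tau(y)\le\Delta$. By Lemma \ref{lem:basic}(ii) and (a), $s$ is a nondecreasing function of $r$ on each side. So $E_y$ has the required monotonicity.

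Finally,
\[
\int_0^{s(x)}\tau(y)\,dy=T(x),\qquad \int_{s(x)}^1k_i(y)\,dy=\sigma_i(x).
\]
Both the mechanism and the mixture satisfy \eqref{eq:split} with the same $\eta$, so they coincide.
\end{proof}

\subsection{The Number of Tiers and the Optimal Revenue}\label{sec:count}

Call a mechanism \emph{monotone} if $T,\sigma_1,\sigma_2$ and $h$ are monotone on each of $A_1,A_2,B_1,B_2$. Consider a sequence of monotone IC mechanisms with uniformly bounded $T$. By Helly's selection theorem, a subsequence converges pointwise on $X$. The limit is IC, and $u$ converges pointwise. By dominated convergence, $\Rev$, $O_i^H$ and $O_i^L$ converge as well.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\textbf{Step 1: an optimum exists.} The mechanism with constant $T$, with $(H,H)$ on $A$ and with $(L,L)$ on $B$ is admissible. By Lemmas \ref{lem:basic} and \ref{lem:sort}, there is a sequence of feasible sorted mechanisms whose revenue tends to $\Pi^*$. They are monotone and satisfy $L\le T\le\max_Xv$. A pointwise limit of a subsequence is feasible and earns $\Pi^*$.

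Sort this limit, shift fees so that $\ul T=0$, and call the result $M$. Then $J(M)=\Pi^*$. Let $(e_y)$ be its decomposition from Lemma \ref{lem:decompose}.

\textbf{Step 2: one linear condition fixes the worst-off consumer.} The formula for $u_e(x)$ makes sense for every real $x$. It is the larger of the payoffs from two offers, and each of these is an average of maxima of affine functions with slopes $\pm t$. So $u_e$ is convex and $t$-Lipschitz on $\mathbb R$, and so is $u=\int_0^1u_{e_y}\,dy$. Let $x_0$ minimize $u$ on $X$.

If $X$ has points to the right of $x_0$, let $x^+$ be their infimum. For a convex $\phi:\mathbb R\to\mathbb R$, let $D^+\phi$ be the slope of its chord over $[x_0,x^+]$ when $x^+>x_0$, and its right derivative at $x_0$ when $x^+=x_0$. Define $D^-\phi$ in the same way on the left. Then $D^-\phi\le D^+\phi$, and $x_0$ minimizes $\phi$ on $X$ if and only if $D^-\phi\le0\le D^+\phi$. A condition is omitted when the term is undefined.

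If both terms are defined, let $D$ be a convex combination of $D^-$ and $D^+$ with $Du=0$. If only one is defined, let $D$ be that one. If $X=\{x_0\}$, let $D=0$. In every case,
\begin{equation}\label{eq:D}
\phi\text{ convex and }D\phi=Du\quad\Longrightarrow\quad x_0\text{ minimizes }\phi\text{ on }X.
\end{equation}
Moreover $D$ is linear under mixing, and $Du=\int_0^1Du_{e_y}\,dy$ by dominated convergence.

\textbf{Step 3: six upgrades suffice.} Evaluate the vector
\[
\big(\Rev+u(x_0),\ O_1^H,\ O_2^H,\ O_1^L,\ O_2^L,\ Du\big)\in\mathbb R^6
\]
at $M(e_y,\eta)$. This is a bounded measurable function of $y$, and its mean is the value of the vector at $M$. So a mixture of finitely many of the $M(e_y,\eta)$ has the same vector as $M$.

Over nonnegative weights on these finitely many upgrades, maximize the first coordinate, holding the other five fixed and the total weight at one. This program has six equality constraints, so it has a solution with at most six positive weights. The resulting mixture is IC and obedient. By \eqref{eq:D}, its worst-off consumer is $x_0$. Its value of $J$ is therefore the first coordinate, which is at least $\Pi^*$.

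Let $y_1<\dots<y_n$, with $n\le6$, index the upgrades used. Each set $X\setminus E_{y_m}$ is the intersection of $X$ with its convex hull $I_m$, because $r$ is nondecreasing as one moves away from the point $\theta=0$. These intervals are nested. Together with $I_{n+1}=[0,1]$, they make the mixture a ladder with at most seven tiers. Shifting fees as in Lemma \ref{lem:basic}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
For an IC mechanism $M$, let
\[
\mathcal L(M)=\Rev+\int u\,d\omega+\sum_i\big(\lambda_iO_i^H+\mu_iO_i^L\big).
\]
Substituting \eqref{eq:OH}--\eqref{eq:rev} shows that $\Phi(e)=\max_\eta\mathcal L(M(e,\eta))$. For a sorted $M$, Lemma \ref{lem:decompose} gives
\begin{equation}\label{eq:weak}
J(M)\ \le\ \mathcal L(M)\ \le\ \int_0^1\Phi(e_y)\,dy\ \le\ \sup_e\Phi(e).
\end{equation}
Hence $\Pi^*\le\inf\sup\Phi$.

For the converse, consider the vectors $(\Rev,O_1^H,O_2^H,O_1^L,O_2^L,u)$ of all finite mixtures of mechanisms $M(e,\eta)$, where both $e$ and $\eta$ may vary. Let $Z$ be their closure in $\mathbb R^5\times C(X)$. It is convex, and it is compact by the Arzel\`a--Ascoli theorem. The mixtures are monotone, so every point of $Z$ comes from an IC mechanism.

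The function $\mathcal L$ is affine and continuous on $Z$, and also in $(\lambda,\mu,\omega)$, with the weak topology on $\omega$. Sion's theorem \cite{Si} allows the maximum and infimum of such a function over convex sets to be exchanged when the maximizing set is compact. Thus
\[
\inf_{\lambda,\mu,\omega}\sup_e\Phi=\inf_{\lambda,\mu,\omega}\max_Z\mathcal L=\max_Z\inf_{\lambda,\mu,\omega}\mathcal L .
\]
The last infimum is $J$ if the mechanism is obedient and $-\infty$ otherwise. So the right side is at most $\Pi^*$.

If $X$ is an interval, replace $\omega$ by the point mass at its mean. Since each $u_e$ is convex, this weakly lowers every $\Phi(e)$.
\end{proof}

\subsection{Characterization of the Optimal Thresholds}\label{sec:threshold}

In case (S), the mirror image of a feasible mechanism, which swaps the sellers and replaces $x$ by $1-x$, is feasible and has the same revenue. By averaging the two, we may restrict attention to mechanisms with $T(1-x)=T(x)$ and $\sigma_i(1-x)=\sigma_j(x)$. Call these \emph{symmetric}. Since $x$ must not gain by reporting $1-x$,
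\begin{equation}\label{eq:mirror}
\sigma_j(x)\ge\sigma_i(x)\qquad\text{for }x\in X_i\text{ with }r(x)>0.
\end{equation}

\begin{lemma}\label{lem:cap}
Every feasible mechanism in case (D), and every feasible symmetric mechanism in case (S), has $z\le K$. Conversely, if $\nu$ is feasible in \eqref{eq:P}, then $M_\nu$ is feasible and earns $w+\frac12\int cG\,d\nu$.
\end{lemma}

\begin{proof}
\textbf{Case (D).} Here $O_2^H=-h[B]$, so $h[B]=0$. Then $0\le O_1^H\le\rho a-z$. For $M_\nu$, the four quantities are $O_1^H=\rho a-z$, $O_2^H=0$, $O_1^L=\ell[B]$ and $O_2^L=z$. All are nonnegative.

\textbf{Case (S).} Let $z'=\sigma_2[B_1]+\sigma_1[B_2]$. Then $z'\ge z$ by \eqref{eq:mirror}, and $\ell[B]=b-z-z'-h[B]$. Summing the constraints over the two sellers gives
\begin{align}
0\le O_1^H+O_2^H&\le\rho a+(\rho-1)h[B]-z,\label{eq:sumH}\\
0\le O_1^L+O_2^L&\le b-h[B]-(1+\rho)z'\le b-h[B]-(1+\rho)z.\label{eq:sumL}
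\end{align}
If $\rho\le1$, then \eqref{eq:sumH} gives $z\le\rho a$. If $\rho>1$, then \eqref{eq:sumL} gives $0\le h[B]\le b-(1+\rho)z$. Substituting the upper bound into \eqref{eq:sumH} gives $\rho^2z\le\rho-b$. In both cases $z\le K$.

For $M_\nu$, the upper bounds in \eqref{eq:sumH} and \eqref{eq:sumL} are equalities, and each seller accounts for half of each sum. If $\rho\le1$, then $h[B]=0$, and both sums are nonnegative because $z\le\rho a$ and $z\le b/2$. If $\rho>1$, then $z\le b/(1+\rho)<b/2$, so $\eta_i\in[0,1]$ and $h[B]=b-(1+\rho)z$. The two sums are then $\rho-b-\rho^2z\ge0$ and $0$.

\textbf{Consumers.} Under $M_\nu$, a consumer $x$ who reports $x'$ gets
\begin{equation}\label{eq:Mnu}
\frac{|\theta(x)|-r(x)}2+\frac12\int_{[0,r(x')]}\big(r(x)-c\big)\,d\nu(c).
\end{equation}
This is maximal and nonnegative at $x'=x$, so IC and IR hold. The revenue formula follows from Fubini's theorem.

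For the sign of the fees, read ``feasible'' in the second claim as allowing the upward shift of Lemma \ref{lem:basic}(i), which makes the fees nonnegative and weakly raises revenue. Whenever $M_\nu$ earns $\Pi^*$, which is the only case in which we assert its optimality, this shift must be zero, so its own fees are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
The functions $G(c)$ and $cG(c)$ are upper semicontinuous, and the point mass at $0$ is feasible in \eqref{eq:P}. So the maximum is attained. The two facts at the start of this section, applied to $(cG(c),G(c))$, give a solution with at most two support points. By Lemma \ref{lem:cap}, $\Pi^*\ge w+W/2$.

For the upper bound, take a feasible mechanism, symmetric in case (S). Define the convex Lipschitz function
\[
\bar u(c)=\sup_{x'\in X}\Big\{w-T(x')+c\big(\tfrac12-\sigma_1(x')\big)\Big\},\qquad c\in[0,\Delta].
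\]
In case (S), using $\sigma_2$ gives the same function. By \eqref{eq:payoff}, $u=\bar u(r)+\frac12(|\theta|-r)$.

Put $q=1-2\sigma_i$ on $B_i$ and $q=1$ on $A$. For $x\in B$, the number $q(x)/2$ is a subgradient of $\bar u$ at $r(x)$. The contribution of any consumer $x$ to \eqref{eq:rev} is
\begin{equation}\label{eq:contribution}
w+\tfrac12r(x)q(x)-\bar u(r(x)).
\end{equation}

\textbf{Case 1: $\bar u(r(x))\ge0$ for all $x\in X$.} For $c\in[0,\Delta)$, let
\[
Q(c)=\sup\big(\{0\}\cup\{q(x):x\in B,\ r(x)\le c\}\big).
\]
Let $\nu$ be the probability measure on $[0,\Delta]$ whose distribution function on $[0,\Delta)$ is the right-continuous version of $Q$. Then $\nu([0,r(x)])\ge q(x)$ for all $x$. Integrating gives $\int G\,d\nu\ge1-2z\ge1-2K$, so $\nu$ is feasible in \eqref{eq:P}.

We claim that $\bar u(r(x))\ge\frac12\int_0^{r(x)}Q$ for all $x$. This is clear if $Q\equiv0$. Otherwise let $c_0=\inf\{r(x):x\in B,\ q(x)>0\}$. It lies in the compact set $r(X)$, so $\bar u(c_0)\ge0$. Below $c_0$ we have $Q=0$. Above $c_0$, convexity gives $\bar u'\ge Q/2$ almost everywhere. The claim follows.

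Therefore \eqref{eq:contribution} is at most
\[
w+\frac12r(x)\,\nu([0,r(x)])-\frac12\int_0^{r(x)}Q(c)\,dc=w+\frac12\int_{[0,r(x)]}c\,d\nu(c).
\]
Integrating over $x$ gives $\Rev\le w+W/2$.

\textbf{Case 2: otherwise.} On $B$ we have $\bar u(r)=u\ge0$. So in this case $A\ne\emptyset$ and $\bar u(\Delta)<0$. This is impossible in case (S). There, a contested $x$ with $r(x)>0$ has $q(x)\ge0$ by \eqref{eq:mirror}, so that $\bar u(\Delta)\ge\bar u(r(x))\ge0$.

In case (D), IR on $A$ gives $\gamma\ge-\bar u(\Delta)>0$, with $\gamma$ as in part (iii). So $B$ is closed, and $\bar r<\Delta$ is attained at some $\bar x\in B$. Put $\varepsilon=-\bar u(\Delta)/(\Delta-\bar r)>0$. Since $\bar u(\bar r)\ge0$, convexity gives $q/2\le-\varepsilon$ on $B$. Equivalently, $\sigma_1\ge\frac12+\varepsilon$ on $B$. Combining this with $\sigma_1\le1$, $z\le K$ and the bound on $\gamma$, we get $\varepsilon\le\varepsilon^*$. In particular $2K>b$.

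By Lemma \ref{lem:basic}(ii), $T\le T(\bar x)\le w-\varepsilon\bar r$ on $B$. Using \eqref{eq:contribution} on $A$,
\begin{equation}\label{eq:gap}
\Rev\le b(w-\varepsilon\bar r)+a\big(w+\tfrac12\Delta+\varepsilon(\Delta-\bar r)\big)=w+\tfrac12a\Delta+\varepsilon(a\Delta-\bar r).
\end{equation}

\textbf{Part (i).} In Case 2 we have $2K>b$, so the point mass at $\Delta$ is feasible in \eqref{eq:P} and $W\ge a\Delta$. If the market is not gapped, then $\bar r\ge a\Delta$, and \eqref{eq:gap} is at most $w+W/2$. Both cases thus give $\Pi^*\le w+W/2$.

\textbf{Part (ii).} Since $\Lambda$ is atomless, $G$ is continuous on $[0,\Delta]$ and $G(c(g))=g$. Also $cG(c)\le R(G(c))$, so $R$ attains its maximum on $[a,1]$. Jensen's inequality gives $\int cG\,d\nu\le R(\int G\,d\nu)$. The concave function $R$ is maximized over $g\ge\max\{a,1-2K\}$ at $g^*=\max\{g^m,1-2K\}$. The point mass at $c(g^*)$ attains this value.

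\textbf{Part (iii).} In a gapped market, $cG(c)\le\bar r<a\Delta$ for $c\le\bar r$, and $cG(c)=ca$ for $c>\bar r$. So $W\le a\Delta$, and in both cases revenue is at most the right side of \eqref{eq:gap} at $\varepsilon=\varepsilon^*$.

To attain this bound, use the stated recommendations with
\[
T=w-\varepsilon^*\bar r\ \text{ on }B,\qquad T=w-\varepsilon^*\bar r+\Delta\big(\tfrac12+\varepsilon^*\big)\ \text{ on }A.
\]
Captive consumers are indifferent between the two offers, and contested consumers prefer their own. Payoffs are $\varepsilon^*(\bar r-r)\ge0$ on $B$ and at least $\gamma-\varepsilon^*(\Delta-\bar r)\ge0$ on $A$. Since $z=b(\frac12+\varepsilon^*)\le K$, obedience holds as in Lemma \ref{lem:cap}. The revenue equals the upper bound, so the shift in Lemma \ref{lem:basic}(i) is zero and the fees are nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
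Since $X$ is an interval and $b>0$, Case 2 above cannot occur. Without obedience, the same proof applies with the constraint in \eqref{eq:P} deleted and with $\eta=0$. So the point mass at a maximizer $c^m$ of $cG(c)$ is optimal.

With obedience, take a solution of \eqref{eq:P} and move any mass above $c^m$ to $c^m$. The result $\nu$ is still feasible and optimal. Its distribution function is everywhere at least that of the point mass at $c^m$. The comparison of diversion probabilities follows from the definition of $M_\nu$, and the comparison of payoffs follows from \eqref{eq:Mnu}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:main}(ii)}

We construct a market and multipliers for which exactly six upgrades maximize $\Phi$. We then show that the binding constraints force a positive weight on each of them.

\paragraph{The market.}
Let $V_1=V_2=6$, $t=4$, $L=1$ and $H=4$. Then $w=4$ and $\Delta=\rho=3$, and (A1) holds. All masses below are in units of $1/182$. Let $\delta,\epsilon\ge0$ be small, and let
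\[
\alpha=(1,-1,-1,1,0,0),\qquad\beta=(1,1,0,0,-1,-1).
\]
These vectors satisfy
\begin{equation}\label{eq:orth}
\sum_n\alpha_n=\sum_n\beta_n=\sum_nn\alpha_n=\sum_n\alpha_n\beta_n=0 .
\end{equation}
For $n=1,\dots,6$, with the upper sign for $i=1$ and the lower sign for $i=2$, define
\[
k_{i,n}=\tfrac12\pm\epsilon\alpha_n,\qquad F_{i,n}=12n\pm\epsilon\beta_n,
\]
\[
\tau_n=\frac{38+\delta\sum_i(k_{i,n}+12k_{j,n})F_{i,n}}{182-24n},\qquad r_{i,n}=\frac{\tau_n}{k_{i,n}} .
\]
Also put $F_{i,0}=0$, $F_{i,7}=84$, $r_{i,0}=\frac14$ and $r_{i,7}=3$.

Side $i$ has contested types $n=0,\dots,6$, where type $n$ has $|\theta|=r_{i,n}$ and mass $F_{i,n+1}-F_{i,n}$. It also has a captive type, numbered $7$, with $|\theta|=4$ and mass $7$. Let $X$ consist of these sixteen points. At $\epsilon=0$,
\begin{equation}\label{eq:rn}
r_{1,n}=r_{2,n}=r_n:=\frac{38+156\,\delta n}{91-12n},\qquad n=1,\dots,6 .
\end{equation}
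So for small $\delta$ and $\epsilon$, all masses are positive, $r_{i,0}<\dots<r_{i,7}$, and (A2) holds.

Let $e_n$ be the upgrade with parameters $(k_{1,n},k_{2,n},\tau_n)$ whose buyers are the types $n,\dots,7$ on both sides.

\paragraph{The multipliers.}
Take $\lambda_i=\delta$ and $\mu_i=3\delta$. Let $\omega$ put weight $\frac12$ on type $0$ of each side. For an upgrade $e$, let $g_i$, $F_i$ and $\bar a_i$ be the masses of $X_i\cap E$, $B_i\setminus E$ and $A_i\setminus E$. By \eqref{eq:Phi}, $182\,\Phi(e)$ differs by a constant independent of $e$ from
\[
\Psi(e)=\sum_i\Big[\tau g_i+3k_i\bar a_i+91\big(\tfrac14k_i-\tau\big)^+\Big]-\delta\sum_i\big\{(k_i+12k_j)F_i+12k_j\bar a_i\big\}.
\]
The definition of $\tau_n$ gives $\Psi(e_n)=38$ for all small $\delta$ and $\epsilon$.

\begin{lemma}\label{lem:six}
There are $\delta,\epsilon>0$ such that $\Psi(e)<38$ for every upgrade $e\notin\{e_1,\dots,e_6\}$.
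\end{lemma}

\begin{proof}
For a fixed $E$, the pairs $(k_1,\tau)\in[0,1]\times[0,3]$ satisfying \eqref{eq:upgrade} form a convex polygon. The function $\Psi$ is affine on it, because $E$ determines the sign of $\frac14k_i-\tau$. Call an upgrade a \emph{corner} if $(k_1,\tau)$ is a vertex of its polygon. The $e_n$ are corners with distinct buyer sets. So it suffices to show that all other corners have $\Psi<38$.

At a corner, either $\tau=k_1r_{1,m}=k_2r_{2,n}$ for some $m,n\in\{0,\dots,7\}$, or $k_i=1$ and $\tau\in\{0,r_{i,0},\dots,r_{i,7}\}$ for some $i$. The buyer sets allowed at each such point depend only on the ordering of types within each side. The corners therefore form a finite list that does not depend on small $(\delta,\epsilon)$. The value of $\Psi$ at each of them is continuous in $(\delta,\epsilon)$.

First let $\delta=\epsilon=0$, and consider the square bracket for side $i$.
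\begin{itemize}
\item If all types on that side buy, it equals $\frac{91}4k_i$.
\item If the lowest buyer is $n\in\{1,\dots,6\}$, it equals $\tau(91-12n)$. This is at most $38k_i$, with equality only if $\tau=k_ir_n$.
\item If no contested type on that side buys, it is at most $21k_i$.
\end{itemize}
So $\Psi\le38$. Equality requires that, on each side with $k_i>0$, the lowest buyer is some $n\in\{1,\dots,6\}$ with $\tau=k_ir_n$. Fix $\delta>0$ so small that all corners failing this requirement still have $\Psi<38$ at $\epsilon=0$.

We evaluate the remaining corners at $(\delta,0)$ using \eqref{eq:rn}. If $k_i=1$ and the lowest buyer on side $i$ is $n$, then nobody on side $j$ buys, and
\[
\Psi=38-\delta(1092-144n)<38 .
\]
If $k_1,k_2>0$ and the lowest buyers on sides $1$ and $2$ are $m$ and $n$, then $k_1r_m=k_2r_n$, and
\[
\Psi=38+144\,\delta\,(k_1-k_2)(m-n).
\]
When $m\ne n$, the factors $k_1-k_2$ and $m-n$ have opposite signs, so $\Psi<38$. When $m=n$, the corner is $e_n$. These finitely many strict inequalities persist for small $\epsilon>0$.
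\end{proof}

Fix such $\delta$ and $\epsilon$.

\paragraph{An optimal mechanism.}
Mix the mechanisms $M(e_n,0)$ with weights $\nu_1,\dots,\nu_6$. Write
\[
z_i=\sigma_i[B_i]=\sum_n\nu_nk_{i,n}F_{i,n},\qquad z_i'=\sigma_j[B_i]=\sum_n\nu_nk_{j,n}F_{i,n}.
\]
In our units of mass,
\begin{equation}\label{eq:slack}
O_i^H=21-z_i,\qquad O_i^L=84-z_i+z_j-4z_i' .
\end{equation}

Take $\nu_n=\frac16$ for all $n$. By \eqref{eq:orth}, $z_i=z_i'=21$, so all four obedience constraints bind. Also by \eqref{eq:orth}, both types numbered $0$ receive $(T,\sigma_1,\sigma_2)=(0,\frac12,\frac12)$. This offer gives them $w$ and gives every consumer at least $w$, so they are worst off.

For this mixture, then, $J=\mathcal L=\max_e\Phi(e)$. Here we use that $\eta=0$ attains the maximum defining $\Phi$, since $\mu_i>\rho\lambda_i-\lambda_j$. By \eqref{eq:weak}, $\Pi^*=\max_e\Phi(e)$.

\paragraph{Every optimum has seven effective prices.}
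Take any optimal mechanism and sort it by Lemma \ref{lem:sort}. This does not change $T$ on $B$. All inequalities in \eqref{eq:weak} are now equalities.

The last equality and Lemma \ref{lem:six} show that the decomposition uses only $e_1,\dots,e_6$, with some weights $\nu_n$. The middle equality forces $\eta=0$, because every $e_n$ has contested buyers on both sides. The first equality forces all four obedience constraints to bind and both types numbered $0$ to be worst off. By \eqref{eq:slack}, the weights satisfy
\[
\sum_n\nu_n=1,\qquad\sum_n\nu_nk_{1,n}=\sum_n\nu_nk_{2,n},\qquad z_1=z_2=z_1'=z_2'=21 .
\]

The equal weights satisfy the same system. Since $\epsilon>0$, the vector $d_n=\nu_n-\frac16$ is therefore orthogonal to the six vectors
\[
(1),\quad(\alpha_n),\quad(n),\quad(\beta_n),\quad(n\alpha_n),\quad(\alpha_n\beta_n).
\]
Orthogonality to $(\alpha_n\beta_n)$, $(\alpha_n)$ and $(n\alpha_n)$ gives, in turn, $d_1=d_2$, $d_3=d_4$ and $d_1=d_3$. Orthogonality to $(\beta_n)$ and $(1)$ then gives $d_1=0$ and $d_5+d_6=0$. Orthogonality to $(n)$ gives $d_5=d_6=0$.

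Hence every $\nu_n$ equals $\frac16$. On each side, $T$ rises by $\tau_n/6>0$ from type $n-1$ to type $n$, for $n=1,\dots,6$. The seven contested types on a side thus face seven distinct effective prices.

The same distribution also works with $X=[0,1]$. The upgrades $e_n$ extend to the whole line, and the offer $(0,\frac12,\frac12)$ still gives every location at least $w$. So $\Pi^*$ is unchanged, and any optimal mechanism restricts to an optimal mechanism on the sixteen points. \qed

\end{document}
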